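# A square-root law for discrete false discovery rate control under arbitrary dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete Benjamini-Yekutieli procedure gains power by summing the null distribution functions of the $p$-values. For conditional tests these functions depend on random margins, a situation which its guarantee under arbitrary dependence does not cover. We ask how much of the gain a valid procedure can keep. For Fisher's exact test we find the exact boundary for the discovery of sparse effects, over all valid procedures. With rare responses, a gain that is exponential in the sample size survives, but on this scale it is at most the square root of the apparent gain. If the data consist of independent batches, the loss in the exponent is proportional to the share of the smallest batch. The boundary is attained by means of a step-up procedure with a finite-sample guarantee, which uses confidence intervals for the nuisance parameters without a Bonferroni adjustment.

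## 1 Introduction

Suppose that hypotheses $H_1,\dots,H_n$ are tested with discrete statistics, and that the false discovery rate (FDR) is to be kept below $\alpha$ whatever the dependence between the tests. The standard method is the BY procedure of Benjamini and Yekutieli (2001). It bounds the expected number of null $p$-values below $t$ by $nt$. Döhler (2016) replaced this bound by the sum $G(t)$ of the null distribution functions, which can be much smaller, and proved that the resulting discrete (DBY) procedure still controls the FDR. For the familywise error rate the idea goes back to Tarone (1990) and Westfall and Wolfinger (1997). Later work includes discrete procedures for independent tests (Döhler, Durand and Roquain, 2018) and bounds for $p$-values that are valid only on average (Armstrong, 2022; Barber and Samworth, 2025). Xu et al. (2025) improve the BY procedure uniformly, without using discreteness.

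Döhler's result concerns fixed distribution functions. In applications such as Fisher's exact test, $G$ is computed from distributions that are conditional on the observed margins. This is harmless for independent tests. Under dependence, however, the margins of the other tests can carry information about the $i$th $p$-value, and FDR control can be lost (see the Appendix). Is the gain from discreteness then an artefact of conditioning, or can some procedure obtain it under arbitrary dependence?

We show that a definite part of the gain survives, and we compute it. The positive half of the answer is a step-up procedure in which each null distribution function is maximised over a confidence set. The negative half is a limit on the power of every valid procedure, with no restriction to step-up, monotone or symmetric rules. The two halves match on the exponential scale. They also show that the new procedure finds effects which no method based on ordinary $p$-values alone can find, including that of Xu et al. (2025).

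Maximising over a confidence set is due to Berger and Boos (1994). Related constructions use simultaneous confidence regions (Romano, Shaikh and Wolf, 2014) or a confidence bound with error probability $1/n$ (Barber and Samworth, 2025, Section 3.2). Here each set may fail with probability of order $\alpha/\log n$. Other ways of reducing multiplicity from the data rely on conditions on the dependence (Ellis, Pecanka and Goeman, 2020) or on independent groups of hypotheses (Ignatiadis and Huber, 2021).

Section 2 contains the procedure and the optimality results, Section 3 gives numerical illustrations, and Section 4 discusses their scope.

## 2 Theoretical results

### 2.1 A step-up procedure with estimated null distributions

Let $PV_1,\dots,PV_n$ be the $p$-values and $I$ the set of true hypotheses. For $i\in I$ let $F_i(t)=P(PV_i\le t)$. This is the unconditional distribution function, and it may be unknown.

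**Assumption 1.** $F_i(t)\le t$ for all $i\in I$ and $t\in[0,1]$.

**Assumption 2.** Non-negative, non-decreasing functions $\widehat F_1,\dots,\widehat F_n$ are computed from the data. For each $i\in I$ we have $\widehat F_i\ge F_i$ on $[0,1)$, except on an event $E_i$ with $P(E_i)\le\delta$.

Put $\widehat G=\widehat F_1+\dots+\widehat F_n$ and fix $a\in(0,1)$. The *confidence BY procedure* (CBY) rejects the hypotheses with the $R$ smallest $p$-values, where

$$R=\max\{r:\ PV_{(r)}\le a,\ \ \widehat G(PV_{(r)})\le ar\},\qquad \max\emptyset=0 .$$

**Proposition 1.** *Under Assumptions 1 and 2, for any joint distribution of the $p$-values and the functions $\widehat F_i$, the CBY procedure satisfies*

$$\mathrm{FDR}\le(a+\delta)(1+\log n).$$

*Proof.* Define

$$G_I=\sum_{i\in I}F_i,\qquad V(t)=\sum_{i\in I}\mathbb 1_{\{PV_i\le t\}},\qquad W(t)=\frac1a\sum_{i\in I}\mathbb 1_{E_i}F_i(t).$$

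Assumption 2 gives $\widehat G\ge G_I-aW$ on $[0,a]$. Suppose $R\ge1$ and let $T=PV_{(R)}$. The procedure rejects exactly the hypotheses with $PV_i\le T$, and $G_I(T)\le a(R+W(T))$. The function $f=\min(1,a/G_I)$ is non-increasing and $V(T)\le R$, so

$$\frac{V(T)}{R}\le\frac{V(T)+W(T)}{R+W(T)}\le f(T)\,\bigl(V(T)+W(T)\bigr)\le\int_{[0,a]}f\,d(V+W).$$

Taking expectations,

$$\mathrm{FDR}\le\Bigl(1+\frac\delta a\Bigr)\int_{[0,a]}f\,dG_I\le\Bigl(1+\frac\delta a\Bigr)\int_0^{G_I(a)}\min\Bigl(1,\frac ax\Bigr)dx .$$

The second step substitutes the generalised inverse $t=G_I^{-}(x)$ and uses $G_I(G_I^-(x))\ge x$. Since $G_I(a)\le na$, the last integral is at most $a(1+\log n)$. ∎

**Comments.** For $\delta=0$ this is the familiar self-consistency argument (Blanchard and Roquain, 2008), and it gives Döhler's bound with $1+\log n$ in place of $h_n=\sum_{r\le n}1/r$. The new step is to count the failures of the confidence statements as $W$ additional false discoveries.

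If $\widehat F_i(t)\le t$, as in all our applications, CBY rejects everything that BY rejects at level $ah_n$. With $(a+\delta)(1+\log n)=\alpha$, this level is close to $\alpha$ when $n$ is large and $\delta/a$ is small.

Our power calculations use the following property. For $t\le a$,

$$\#\{i:\ PV_i\le t,\ H_i\text{ not rejected}\}\le \widehat G(t)/a. \tag{1}$$

Indeed, if $r\ge1$ of the $p$-values are at most $t$ and $ar\ge\widehat G(t)$, then all $r$ hypotheses are rejected. The same holds for DBY and BY, with $a=\alpha/h_n$ and with $G(t)$ and $nt$, respectively, in place of $\widehat G(t)$.

### 2.2 Fisher's exact test

Two groups of $N$ subjects are compared on $n$ binary responses. The data come in $m\ge1$ batches, for example study centres, and batch $b$ contains $N_b$ subjects of each group. For response $i$ and batch $b$ we observe the *table* $Z_{ib}=(X_{ib},Y_{ib})$ of success counts, with *margin* $S_{ib}=X_{ib}+Y_{ib}$.

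For $q\in[0,1]^2$ write $P^b_q=\mathrm{Bin}(N_b,q_1)\otimes\mathrm{Bin}(N_b,q_2)$ and $P_q=\bigotimes_bP^b_q$. A number $u$ is identified with the pair $(u,u)$. The hypothesis $H_i$ states that there is a $\theta_i$ such that $Z_{ib}\sim P^b_{\theta_i}$ for all $b$.

We call a procedure, possibly randomised, **valid** if $\mathrm{FDR}\le\alpha$ for every distribution of the data under which the $m$ batches are independent. Nothing is assumed about the dependence within a batch or about the distributions under false hypotheses. Thus $m=1$ is the case of arbitrary dependence.

Let $PV(z)$ be the two-sided Fisher $p$-value of a table $z$ from batch 1. This is the conditional null probability, given the margin, of the tables that are no more likely than $z$. Let $C(s)$ be the equal-tailed Clopper-Pearson interval of level $1-\delta$ for $s$ successes in $2N_1$ trials.

For $m=1$, DBY is the step-up procedure with conditions $G(PV_{(r)})\le\alpha r/h_n$. The functions used by DBY and by CBY are

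$$G(t)=\sum_{i=1}^nP(PV\le t\mid S=S_{i1}),\qquad \widehat G(t)=\sum_{i=1}^n\ \sup_{u\in C(S_{i1})}P^1_u(PV\le t).$$

For CBY we take $a=\delta=\alpha/(2(1+\log n))$.

For general $m$ we define a stratified version, which also uses data splitting in the sense of Cox (1975). A *stratum* is a possible value $(s,z_2,\dots,z_m)$ of $(S_{i1},Z_{i2},\dots,Z_{im})$. Let $M$ be the number of strata, and put $a=\delta=\alpha/(2M(1+\log n))$. For each stratum:

1. Take all responses with $(Z_{i2},\dots,Z_{im})=(z_2,\dots,z_m)$.
2. Give response $i$ the $p$-value $PV(Z_{i1})$ if $S_{i1}=s$, and the $p$-value 1 otherwise.
3. Apply CBY with $\widehat F_i(t)=\sup_{u\in C(S_{i1})}P^1_u(S=s,\ PV\le t)$.

The *stratified procedure* (SCBY) rejects every hypothesis that is rejected in one of these runs.

**Corollary 1.** *CBY is valid for $m=1$, and SCBY is valid for every $m$.*

*Proof.* Assumption 2 holds with $E_i=\{\theta_i\notin C(S_{i1})\}$, which proves the first statement. For the second, condition on batches $2,\dots,m$. By Proposition 1 each run has FDR at most $\alpha/M$. The false discovery proportion of a union is at most the sum of the false discovery proportions of its parts. ∎

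### 2.3 The best possible power

We evaluate power in a sparse mixture, in the manner of Donoho and Jin (2004). Fix $\alpha,\theta\in(0,1)$, $\beta>0$ and $p\in[0,1]^2$ with $p_1\ne p_2$. The responses are generated independently. With probability $\pi=e^{-\beta N}$ a response is a *signal* with law $P_p$, and otherwise it has the background law $P_\theta$.

We let $N\to\infty$ with $m$ fixed and

$$N_b/N\to\gamma_b>0,\qquad n\pi\to\infty,\qquad\log\log n=o(N).$$

The batches are numbered so that $\gamma:=\gamma_1=\min_b\gamma_b$. The main example is $N$ proportional to $\log n$. *Power* is the expected number of rejected signals divided by $n\pi$.

Let $K(v,u)=v\log\frac vu+(1-v)\log\frac{1-v}{1-u}$ and $\bar q=(q_1+q_2)/2$, and define

$$J(q)=K(q_1,\bar q)+K(q_2,\bar q),\qquad L(v,\theta)=\min_{u\in[0,1]}\{K(v,u)+K(u,\theta)\}.$$

Our main result is that the boundary lies at

$$\beta^*=J(p)+2(1-\gamma)K(\bar p,\theta)+2\gamma L(\bar p,\theta). \tag{2}$$

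**Proposition 2.**

*(a) If $\beta<\beta^*$, the power of SCBY tends to 1.*

*(b) If $\beta>\beta^*$, every sequence of valid procedures has power at most $\alpha+o(1)$.*

*(c) Suppose that each response is reduced to a $p$-value by a common function of its own tables, which satisfies Assumption 1 for every $\theta_i$. Apply to these $p$-values any procedure that controls the FDR at level $\alpha$ under Assumption 1 alone. If $\beta>J(p)$, its power is at most $\alpha+o(1)$.*

**Comments.** Power $\alpha$ is trivial, since it is obtained by rejecting everything with probability $\alpha$. Part (c) covers BY and its closed version, applied to Fisher, Boschloo or Berger-Boos $p$-values. Whenever $\bar p\ne\theta$ we have $\beta^*>J(p)$, so SCBY finds signals that are exponentially rarer than these methods can handle.

The quantity $L$ arises as follows. Null responses with an intermediate success probability $u$ can hide in the background if their proportion is below $e^{-2NK(u,\theta)}$. A fraction $e^{-N(J(p)+2K(\bar p,u))}$ of them then look like signals. Under independence they would reveal themselves through many non-significant tables with large margins. Dependence allows all such tables to be confined to a single rare event.

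*Proof.* We begin with some estimates. Put

$$D(q,u)=K(q_1,u)+K(q_2,u)=J(q)+2K(\bar q,u).$$

The minimum defining $L(v,\theta)$ is attained between $\theta$ and $v$, so $L(\cdot,\theta)$ is continuous on $(0,1)$. Taking $u=\theta$ shows that $L\le K$.

For $B\sim\mathrm{Bin}(k,u)$ we have (Cover and Thomas, 2006, Theorem 11.1.4)

$$(k+1)^{-2}e^{-kK(j/k,u)}\le P(B=j)\le e^{-kK(j/k,u)}. \tag{3}$$

The conditional probability of a table $z$ with margin $s$ is $P^1_u(z)/P^1_u(S=s)$, and $PV(z)$ lies between this number and $N_1+1$ times this number. Applying (3) with $u=s/(2N_1)$ gives, uniformly in $z$,

$$PV(z)=\exp\bigl(-N_1J(z/N_1)+O(\log N)\bigr). \tag{4}$$

Since $M$ is polynomial in $N$, we have $a=\delta=e^{-o(N)}$. By Hoeffding's inequality, every $u\in C(s')$ is within $\sqrt{\log(2/\delta)/(4N_1)}=o(1)$ of $s'/(2N_1)$. As $K(\cdot,\theta)$ is uniformly continuous, (3) gives $P^1_\theta(S=s')\le e^{-2N_1K(u,\theta)+o(N)}$ for such $u$. Therefore, uniformly in $s$,

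$$\sum_{s'}P^1_\theta(S=s')\sup_{u\in C(s')}P^1_u(S=s)\le\exp\Bigl(-2N_1L\bigl(\tfrac{s}{2N_1},\theta\bigr)+o(N)\Bigr). \tag{5}$$

Call a table $z$ of batch $b$ *$q$-typical* if $\|z/N_b-q\|_\infty\le N^{-1/4}$. Under $P^b_q$ this has probability tending to 1. Let $\widetilde P^b_q$ be $P^b_q$ conditioned on typicality. For fixed $w\in(0,1)$, the lower bound in (3) gives the pointwise inequality

$$\widetilde P^b_q\le\exp\bigl(N\gamma_bD(q,w)+o(N)\bigr)\,P^b_w. \tag{6}$$

Call a signal *typical* if all its tables are $p$-typical. A response is a typical signal with probability $\pi'=\pi(1-o(1))$. Hence the number $A$ of atypical signals satisfies $\mathrm EA=o(n\pi)$.

*Statement (a).* Let $t$ be the largest $p$-value of a $p$-typical table of batch 1. By (4), $t=e^{-\gamma NJ(p)+o(N)}$. Since $J(p)>0$, we have $t\le a$ for large $N$.

Consider a stratum $(s,z_2,\dots,z_m)$ in which a typical signal can lie. Then $s/(2N_1)=\bar p+o(1)$, and $z_2,\dots,z_m$ are $p$-typical. Moreover, $P^1_u(S=s,PV\le t)\le t\,P^1_u(S=s)$ for all $u$.

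Each signal contributes at most $t$ to $\widehat G(t)$. By (3) and (5), the expected contribution of a background response is at most

$$t\cdot\prod_{b\ge2}P^b_\theta(z_b)\cdot e^{-2\gamma NL(\bar p,\theta)+o(N)}\le e^{-N[\gamma J(p)+(1-\gamma)D(p,\theta)+2\gamma L(\bar p,\theta)]+o(N)}=e^{-N\beta^*+o(N)} .$$

Thus $\mathrm E\widehat G(t)\le n\pi e^{-cN}$ for some $c>0$ and large $N$, uniformly over these strata. By (1), the expected number of typical signals that are not rejected is at most $Mn\pi e^{-cN}/a=o(n\pi)$. This proves (a).

*Statement (b).* Call a product probability measure $\bigotimes_bQ^b$ *$\varepsilon$-null* if there is a $w\in(0,1)$ such that $(1-\varepsilon)Q^b\le P^b_w$ for all $b$. We claim that, for some $\varepsilon=\varepsilon_N>0$ tending to 0,

$$(1-\pi)P_\theta+\pi'\bigotimes_b\widetilde P^b_p\quad\text{is a finite positive combination of $\varepsilon$-null measures.} \tag{7}$$

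Let $u\in(0,1)$ attain the minimum in $L(\bar p,\theta)$, and put

$$\Delta=D(p,u)+D(u,\theta)=J(p)+2L(\bar p,\theta).$$

Then $\Delta\le D(p,\theta)$ and $\beta^*=\gamma\Delta+(1-\gamma)D(p,\theta)$. Choose $0<\kappa<\beta-\beta^*$ and define

$$\rho_b=e^{-N\gamma_b(D(p,u)+\kappa)},\qquad \Lambda=\frac{\pi'}{\rho_1\cdots\rho_m}\bigotimes_b\bigl(\widetilde P^b_u+\rho_b\widetilde P^b_p\bigr).$$

We have $\widetilde P^b_u\le(1+o(1))P^b_u$, and (6) gives $\rho_b\widetilde P^b_p\le o(1)P^b_u$. So $\Lambda$ is a multiple of an $o(1)$-null measure. Expanding the product gives

$$\Lambda=\pi'\bigotimes_b\widetilde P^b_p+\sum_{\emptyset\ne U\subset\{1,\dots,m\}}\Lambda_U,\qquad\Lambda_U=\pi'\bigotimes_{b\in U}\rho_b^{-1}\widetilde P^b_u\ \otimes\ \bigotimes_{b\notin U}\widetilde P^b_p .$$

With $d=(2^m-1)/(1-\pi)$, the measure in (7) therefore equals

$$\Lambda+\frac1d\sum_{U\ne\emptyset}(P_\theta-d\,\Lambda_U).$$

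Fix $U\neq\emptyset$ and let $\gamma_U=\sum_{b\in U}\gamma_b\ge\gamma$. By (6), the density of $\Lambda_U$ with respect to $P_\theta$ is at most

$$e^{N[-\beta+\gamma_U(\Delta+\kappa)+(1-\gamma_U)D(p,\theta)]+o(N)}\le e^{N(\beta^*+\kappa-\beta)+o(N)}\to0 .$$

This density is a product over the batches. After rescaling its factors, we can write the density of $d\,\Lambda_U$ as $g_1(z_1)\cdots g_m(z_m)$ with $g_b\ge0$ and $\max g_b\to0$ for each $b$. Now

$$1-g_1\cdots g_m=2^{1-m}\sum_{\sigma\in\{\pm1\}^m:\ \sigma_1\cdots\sigma_m=-1}\ \prod_b(1+\sigma_bg_b),$$

because any product of some but not all of the signs averages to zero. (A similar device is used for mixtures of product states by Braunstein et al., 1999.) Since $1+\sigma_bg_b\to1$ uniformly, each measure $\bigotimes_b(1+\sigma_bg_b)P^b_\theta$ is a positive multiple of an $o(1)$-null measure. This proves (7).

By (7), the data and $A$ can be generated in two steps. First each response independently receives a *type*. This is either one of the $\varepsilon$-null measures, or "atypical signal" together with the values of its tables. Given the types, the tables are independent, with $Z_{ib}\sim Q^b_i$. For an atypical signal $Q^b_i$ is a point mass. For every other response there is a $w_i$ with $(1-\varepsilon)Q^b_i\le P^b_{w_i}$ for all $b$.

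Fix the types and define a distribution $P^*$ as follows. For each batch, independently, toss one coin. With probability $1-\varepsilon$, draw the tables of the batch independently from the $Q^b_i$. With probability $\varepsilon$, keep the tables of the atypical signals and draw the others independently from $(P^b_{w_i}-(1-\varepsilon)Q^b_i)/\varepsilon$.

Under $P^*$ the batches are independent and at most $A$ hypotheses are false. Moreover, $P^*$ dominates $(1-\varepsilon)^m$ times the law of the data given the types. Let $R$ be the number of rejections of a valid procedure. Applying validity to $P^*$ and averaging over the types, we obtain in the sparse mixture

$$\mathrm E\,\frac{(R-A)_+}{\max(R,1)}\le\frac{\alpha}{(1-\varepsilon)^m}=\alpha+o(1). \tag{8}$$

Fix $c\in(0,1)$. With probability tending to 1 we have $A\le c^2n\pi$, so (8) yields $P(R\ge cn\pi)\le\alpha/(1-c)+o(1)$. The number $n_1$ of signals satisfies $n_1/(n\pi)\to1$ in $L^1$. Hence the power is at most

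$$c+P(R\ge cn\pi)+\mathrm E\Bigl|\frac{n_1}{n\pi}-1\Bigr|\le c+\frac{\alpha}{1-c}+o(1).$$

Letting $c\to0$ proves (b).

*Statement (c).* By Assumption 1, the $p$-value assigned to $z=(z_1,\dots,z_m)$ is at least $P_{\bar p}(z)$. By (3), every typical signal therefore has a $p$-value of at least $t_0=e^{-NJ(p)-o(N)}$, and $\pi/t_0\to0$.

Condition on the positions and $p$-values of the atypical signals. Each remaining $p$-value has a distribution function bounded by

$$t+\frac{\pi}{1-\pi}\mathbb 1_{\{t\ge t_0\}}\le\frac{t}{1-\varepsilon}$$

for some $\varepsilon\to0$. If, with probability $\varepsilon$, we replace all of them by 1, they satisfy Assumption 1. This gives (8) again, and we conclude as before. ∎

We now return to $m=1$ and compare the two unstratified procedures. By (4), an effect with $J(p)=\lambda$ produces $p$-values of size about $e^{-\lambda N}$. For $0<\lambda\le2\log2$ let

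$$v=\min\{\bar q:\ J(q)\ge\lambda\}.$$

This is the smallest relative margin at which such $p$-values are attainable. The symmetry $J(q)=J(1-q_1,1-q_2)$ shows that $v\le1/2$. The case $\theta<v$ is the one in which most background responses cannot attain them.

**Corollary 2 (square-root law).** *Let $m=1$ and $\theta<v$.*

*(a) If $\beta<\lambda+2K(v,\theta)$, the power of DBY tends to 1 for every $p$ with $J(p)=\lambda$.*

*(b) If $\beta<\lambda+2L(v,\theta)$, the same holds for CBY.*

*(c) If $\beta>\lambda+2L(v,\theta)$, there is a $p$ with $J(p)=\lambda$ for which every valid procedure has power at most $\alpha+o(1)$.*

*(d) We have $0<L(v,\theta)\le\frac12K(v,\theta)$, and $L(v,\theta)/K(v,\theta)\to\frac12$ as $\theta\uparrow v$.*

*Proof.* Take $t=e^{-\lambda N+o(N)}$ as in the proof of Proposition 2(a). Let $\mathcal S$ be the set of margins at which a $p$-value of at most $t$ is possible. By (4) and compactness, $\min\mathcal S/(2N)\ge v-o(1)$.

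For (a), response $i$ contributes at most $t\,\mathbb 1_{\{S_{i1}\in\mathcal S\}}$ to $G(t)$. By (3),

$$\mathrm EG(t)\le nt\bigl(\pi+e^{-2NK(v,\theta)+o(N)}\bigr),$$

and (1) gives the claim.

For (b), note first that $L(\cdot,\theta)$ is non-decreasing on $[\theta,1]$. Indeed, let $\theta\le w\le w'$ and let $u$ be optimal for $w'$. If $u\le w$, then $K(w',u)\ge K(w,u)$. If $u>w$, then $K(u,\theta)\ge K(w,\theta)\ge L(w,\theta)$. Next, $P^1_u(PV\le t)\le t\,P^1_u(S\in\mathcal S)$. Summing (5) over $s\in\mathcal S$ therefore gives

$$\mathrm E\widehat G(t)\le nt\bigl(\pi+e^{-2NL(v,\theta)+o(N)}\bigr),$$

and (1) applies again.

For (c), let $p$ attain the minimum defining $v$. Then $J(p)=\lambda$, since otherwise $p$ could be shrunk towards 0. Now use Proposition 2(b).

For (d), $L>0$ because $u$ cannot equal both $v$ and $\theta$. With $\ell(u)=\operatorname{logit}u-\operatorname{logit}\theta$, direct calculation gives

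$$K(v,\theta)=\int_\theta^v\ell(u)\,du,\qquad K(v,\theta)-L(v,\theta)=\max_{\theta\le u\le v}(v-u)\,\ell(u).$$

Since $\ell$ is concave on $(0,1/2]$, the integral is at most $(v-\theta)\ell(u_0)=2(v-u_0)\ell(u_0)$, where $u_0=(\theta+v)/2$. Hence $K\le2(K-L)$.

As $\theta\uparrow v$ we have $\ell(u)\sim(u-\theta)/(v(1-v))$ uniformly on $(\theta,v]$. For a linear function vanishing at $\theta$, the maximum is exactly half the integral. This gives the limit. ∎

**Comments.** By (1) and Proposition 2(c), the boundary of the BY procedure is $\beta=\lambda$. Up to subexponential factors, DBY handles signals that are rarer by the factor $\Gamma=e^{2NK(v,\theta)}$. A valid procedure can guarantee only the factor $e^{2NL(v,\theta)}\le\sqrt\Gamma$, and the plain step-up procedure CBY achieves it.

The dependence responsible for this loss is mild. Under $P^*$ the tables of a batch are independent given one coin toss, whose outcome is nearly certain.

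## 3 Numerical examples

**A single sparse effect.** Let $n=10^5$, $N=100$, $m=1$ and $\alpha=0.05$. Suppose that one table is $(k,0)$ and all others are $(0,0)$. The $p$-value of the first table is $t_k=2\binom{100}k/\binom{200}k$. BY rejects only for $k\ge24$, whereas DBY rejects for $k\ge9$.

For CBY we have $a=\delta\approx0.0020$ and $C(0)\subset[0,0.034]$. A $p$-value of at most $t_{17}<7.3\cdot10^{-6}$ requires a margin of at least 17, and $P(\mathrm{Bin}(200,0.034)\ge17)<6\cdot10^{-4}$. Hence $\widehat G(t_{17})\le61\,t_{17}<a$. So CBY already rejects at $k=17$, where the $p$-value is more than 170 times the BY critical value.

**The boundaries.** Table 1 evaluates (2) for the strong effect $p=(0.1,0.4)$ of Döhler's simulation study, separately for each of its two background probabilities.

*Table 1. Boundary values of $\beta=N^{-1}\log(1/\pi)$.*

| $\theta$ | BY | best valid, $m=1$ | best valid, two equal batches | limit $\gamma\to0$ |
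|---|---|---|---|---|
| 0.10 | 0.127 | 0.213 | 0.262 | 0.311 |
| 0.01 | 0.127 | 0.587 | 0.953 | 1.320 |

## 4 Discussion

We have determined how much can be gained from the discreteness of Fisher's exact test when FDR control is required under arbitrary dependence. Formula (2) also measures the value of independent replication. The likelihood ratio of a typical signal against the background has exponent $J(p)+2K(\bar p,\theta)$, and the best valid procedure falls short of this by exactly $2\gamma(K(\bar p,\theta)-L(\bar p,\theta))$.

If the subjects are known to be independent, the analyst may form the batches freely and make this shortfall arbitrarily small. The square root is thus the price of having no independent replication to rely on. Independence of the subjects does not, however, make the conditional DBY procedure valid.

Proposition 1 holds in finite samples and applies whenever confidence sets for the nuisance parameters are available. This includes the McNemar and binomial tests and unbalanced designs. The optimality results are proved only for balanced two-sample tables and only on the exponential scale. In particular, the division of $\alpha$ among $M$ strata is negligible there but costly in small samples, so CBY is the version intended for practical use. We have not studied its power by simulation, and the best division of the level between $a$ and $\delta$ remains open.

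## Appendix

Corollary 2 already implies that DBY with conditional distributions is not valid. Here is a direct example with independent subjects. It lets the dependence differ between the two groups, which is also known to invalidate permutation procedures (Huang et al., 2006).

Take $n=2000$, $N=25$ and $\alpha=0.05$. Let every success probability be $0.08$, so that all hypotheses are true. In group 1 the responses of a subject are independent, and in group 2 they are all equal.

Suppose that group 2 has no successes and that $r\ge1$ responses have at least 8 successes in group 1. These $r$ responses have $p$-values of at most

$$t=2\binom{25}8\Big/\binom{50}8<0.0041.$$

The other margins are too small to attain $t$, so $G(t)\le rt$. Since $\alpha/h_n>0.0061$, DBY rejects all $r$ hypotheses. Therefore

$$\mathrm{FDR}\ge0.92^{25}\Bigl(1-P\bigl(\mathrm{Bin}(25,0.08)\le7\bigr)^{2000}\Bigr)>0.08 .$$

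This does not contradict the results of Döhler (2016). They apply conditionally whenever each null $p$-value keeps its conditional distribution given all the margins, as it does for the independent responses in that paper's simulations.
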